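# HOW FAR BEYOND THE CHECKED PROBE BUDGETS DOES COVARIANCE PLACEMENT STAY NEARLY OPTIMAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariance placement minimizes the expected maximum edit response at all targets and all iid probe budgets only when the symmetrized whitened law is spherical. We ask what remains when it is exactly optimal at all targets for just finitely many budgets. For a new budget M at least twice the largest checked one, the answer is governed by the sum H of the checked budgets. When M ≤ H, the worst possible excess risk ratio is exp(−Θ(H/M)), up to constant factors. As M/H grows, the worst possible ratio is $(M/H)^{1/2+o(1)}$. The upper bounds are dimension free, and all estimates are uniform over the checked set. Checking the first m budgets therefore certifies a ratio tending to one at budgets $o(m^2)$, and no further. The lower bound is a construction of planar laws with identity covariance and polynomial tails. We also find the optimal floor that directional anisotropy places on the worst-target ratio. It raises a recently reported floor from 1.404 to 1.97.

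## 1 INTRODUCTION

Editors such as ROME (Meng et al., 2022) place an update using the second moment of unrelated activations. Anonymous (2026) compare this choice with the direction that minimizes the expected largest response over M iid probes. They prove that the two agree at all targets and budgets exactly when the symmetrized whitened law is spherical. They also derive a floor on the loss of covariance placement from the anisotropy of the risk.

The first theorem has infinitely many hypotheses, one per budget. Its authors show that the budget M = 1 does not force sphericity, and that without any hypothesis the loss at a fixed budget is unbounded. This leaves open how much protection finitely many budgets provide. The second theorem leaves a gap between the floor and the ellipsoidal examples that test it. We address both questions.

- **The checked budgets add up.** Exact optimality at all targets on a finite set of budgets with sum H keeps the risk ratio bounded at larger budgets $M=O(H)$. Beyond H, the ratio is at most $\sqrt{M/H}$ times a logarithmic factor.
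- **The horizon and the exponent are sharp.** For every finite set and every δ > 0, one planar law is exactly optimal on that set and loses a factor of order at least $(M/H)^{1/2-\delta}$ at all large budgets. The constants depend only on δ.
- **The exact anisotropy floor.** Convexity improves the known inequality by one factor of the risk ratio. Whitened laws show that nothing more can be gained, at any budget.

## 2 Problem Setup

We use the whitened feasible space of Anonymous (2026). A probe $X\in\mathbb R^p$ is *whitened* if $\mathbb EX=0$ and $\mathbb EXX^\top=I$. For iid copies of X, the risk is the norm

$$R_M(z)=\mathbb E\max_{i\le M}|z^\top X_i|.$$

At a unit target u, the gain constraint is $u^\top z=1$, and covariance placement chooses $z=u$. The worst-target risk ratio and the directional variation are

$$\kappa_M=\sup_{\|u\|_2=1}\frac{R_M(u)}{\min_{u^\top z=1}R_M(z)},\qquad C_M=\frac{\max_{\|u\|_2=1}R_M(u)}{\min_{\|u\|_2=1}R_M(u)}.$$

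The same formulas define $\kappa_R$ and $C_R$ for any norm R. Always $\kappa_R\le C_R$, and $\kappa_R$ is the least κ such that

$$R(u)\,|u^\top z|\le\kappa R(z)\quad\text{for all unit }u\text{ and all }z.\tag{1}$$

**Checked budgets.** Let S be a finite nonempty set of positive integers, and put

$$m=\max S,\qquad H=\sum_{j\in S}j,\qquad T=M/H.$$

We study

$$\Gamma_S(M)=\sup\{\kappa_M:\ \kappa_j=1\text{ for every }j\in S\},$$

where the supremum runs over whitened laws in all dimensions.

## 3 What Finitely Many Budgets Certify

**Theorem 1 (The sum of the budgets is the horizon).** *The following hold for every finite nonempty S.*

*(a) There is an absolute constant $c_0$ such that, for $M\ge m$,*

$$\Gamma_S(M)-1\le c_0\,e^{-1/T}\sqrt{(1+T)\log(2+T)}.$$

*For $m\le M\le H/3$, one has $\Gamma_S(M)\le1+10e^{-H/M}$.*

*(b) For each $\delta\in(0,1/2)$ there are $c_\delta,c'_\delta>0$, depending only on δ, such that, for $M\ge2m$,*

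$$\Gamma_S(M)-1\ge c_\delta\,e^{-c'_\delta/T}(1+T)^{1/2-\delta}.$$

*The examples are centrally symmetric planar laws with continuous densities. For given S and δ, a single law serves all $M\ge c'_\delta H$.*

Along any sequence of pairs $(S,M)$ with $M\ge2m$, it follows that:

- $\Gamma_S(M)\to1$ exactly when $M/H\to0$;
- $\Gamma_S(M)$ stays bounded exactly when $M/H$ does;
- $\Gamma_S(M)=(M/H)^{1/2+o(1)}$ when $M/H\to\infty$.

**Consecutive budgets reach quadratically far.** For $S=\{1,\dots,m\}$ the horizon is $m(m+1)/2$. Exact optimality at budgets 1 through 128 forces $\kappa_{512}<1+10^{-6}$. In contrast, a geometric grid such as $\{32,128,512,2048\}$ has a horizon below 4/3 of its largest member.

**The square root comes from curvature.** Monotonicity in the budget gives only a linear bound in $M/H$. Rare large responses, however, add curvature to the risk at smaller budgets, and a Euclidean norm has little curvature to spare. Section B turns this into the upper bound. The argument needs only a first moment, so the square root is unrelated to the finite variance.

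**The examples satisfy the checked conditions exactly.** We add a heavy-tailed anisotropic component to a spherical law. In each direction, we then move the central quantiles so that the change in risk vanishes on S. The main task is to show that these modified projections belong to one nonnegative planar density. We shape the heavy component so that it dominates its own correction at infinity (Section C).

### 3.1 How large a gap anisotropy forces

For $\kappa\ge1$, define

$$\Psi(\kappa)=\inf_{N\in\mathbb N,\ N\ge2}\ \kappa^{N-1}\sec^N\frac{\pi}{2N}.$$

Theorem 2 of Anonymous (2026), which also allows nonconvex R, states that $C_R\le\kappa_R\Psi(\kappa_R)$.

**Theorem 2 (Exact quantitative converse).** *Every norm satisfies $C_R\le\Psi(\kappa_R)$. Conversely, for every $\kappa\ge1$, $M\ge1$ and $\varepsilon>0$, some finitely supported whitened planar law has*

$$\kappa_M\le\kappa+\varepsilon,\qquad C_M\ge\Psi(\kappa)-\varepsilon.$$

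Thus $\kappa_M\ge C_M/2$, whereas the earlier floor is $\sqrt{C_M/2}$ for large $C_M$. Near $\kappa=1$, the removed factor is of lower order, so the leading constant $\pi/\sqrt2$ in the earlier bound on $\log C_M/\sqrt{\log\kappa_M}$ is optimal.

Table 1: Fitting-bank floors from the median directional variations reported by Anonymous (2026, Table 1).

| | M = 32 | M = 128 | M = 512 |
|---|---|---|---|
| Reported variation | 2.28 | 3.94 | 6.39 |
| Earlier floor | 1.140 | 1.404 | 1.787 |
| Floor from Theorem 2 | 1.21 | 1.97 | 3.19 |

## 4 Related work

The closest work is Anonymous (2026), whose chain of directions we reuse in Theorem 2. Inequality (1) also appears in the study of maps that approximately preserve orthogonality. Khurana (2024) obtains $C_R\le12\kappa_R+3$ from a result for general domains, and Zhang et al. (2014) treat inner-product norms.

The full sequence of expected maxima determines a scalar law (Hoeffding, 1953), and expected convex hulls determine a vector law (Vitale, 1987; Molchanov & Turin, 2021). Mallows (1973) and Balakrishnan & Bendre (1993) derive scalar bounds from finitely many expected order statistics. Singh & Singh (2026) study the related moment problem for pass@k, and Brown & Grabovsky (2024) study extrapolation of completely monotone functions. Our problem couples a continuum of scalar laws, all of which must be projections of one vector. That constraint produces the exponent 1/2.

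Quadratic thresholds are familiar from approximate inclusion–exclusion (Linial & Nisan, 1990). A sum of exponents governs the derivative inequality of Newman (1976), and we borrow his contour integral of a reciprocal Blaschke product. Our inversion step uses the classical Fourier slice identity and moment conditions for the Radon transform (Helgason, 1999).

## 5 Conclusion

Exact optimality of covariance placement on finitely many budgets controls the risk ratio up to the order of their sum. Past that point, the worst loss grows with exponent 1/2. We have not closed the gap between $T^{1/2-\delta}$ and $\sqrt{T\log T}$. Theorem 1 does not treat approximate optimality at the checked budgets, and its examples do not settle the corresponding question for bounded laws.

## References

Anonymous. When does covariance minimize the expected maximum edit response? Submission to ICLR 2027, 2026.

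N. Balakrishnan and S. M. Bendre. Improved bounds for expectations of linear functions of order statistics. *Statistics*, 24:161–165, 1993.

H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

S. Helgason. *The Radon Transform*. Birkhäuser, 2nd edition, 1999.

W. Hoeffding. On the distribution of the expected values of the order statistics. *Annals of Mathematical Statistics*, 24:93–100, 1953.

D. Khurana. On approximately orthogonality preserving and reversing operators. arXiv:2409.12546, 2024.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365, 1990.

C. L. Mallows. Bounds on distribution functions in terms of expectations of order-statistics. *Annals of Probability*, 1:297–303, 1973.

K. Meng, D. Bau, A. Andonian, and Y. Belinkov. Locating and editing factual associations in GPT. In *NeurIPS*, 2022.

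I. Molchanov and R. Turin. Convex bodies generated by sublinear expectations of random vectors. *Advances in Applied Mathematics*, 131:102251, 2021.

D. J. Newman. Derivative bounds for Müntz polynomials. *Journal of Approximation Theory*, 18:360–362, 1976.

P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245, 2026.

R. A. Vitale. Expected convex hulls, order statistics, and Banach space probabilities. *Acta Applicandae Mathematicae*, 9:97–102, 1987.

Y. Zhang, Y. Chen, D. Hadwin, and L. Kong. A note on linear approximately orthogonality preserving mappings. arXiv:1409.7781, 2014.

**Guide to the appendices.** Section A proves Theorem 2. Sections B and C prove the two parts of Theorem 1.

## A The exact converse

**The inequality.** The case $p=1$ is immediate. Otherwise, let $u_0$ maximize and $u_N$ minimize R on the unit sphere, with signs chosen so that their angle is at most π/2. Divide the arc between them into N equal steps.

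Choose ξ with $\xi^\top u_0=R(u_0)$ and $|\xi^\top z|\le R(z)$ for all z. Maximality of $u_0$ gives $\|\xi\|_2\le R(u_0)$, so $\xi=R(u_0)u_0$. Hence

$$R(u_1)\ge R(u_0)\cos\frac{\pi}{2N}.$$

Applying (1) to the other $N-1$ steps proves $C_R\le\Psi(\kappa_R)$.

Write $\lambda=\log\kappa_R$. The choices $N=2$ and $N=1+\lceil\lambda^{-1/2}\rceil$, with $-\log\cos t\le t^2$ on $[0,\pi/4]$, give

$$C_R\le2\kappa_R,\qquad \log C_R\le\lambda+4\sqrt\lambda.\tag{2}$$

For $\lambda=0$, let $N\to\infty$. In particular, $\kappa_R=1$ exactly when R is constant on the unit sphere.

**An extremal norm.** On $\mathbb R^2$, let

$$R(z)=\sup\ \kappa^{-(N-1)}|e_1^\top u_1|\,|u_1^\top u_2|\cdots|u_{N-1}^\top z|,$$

where the supremum is over $N\ge1$ and unit vectors $u_i$. The term for $N=1$ is $|e_1^\top z|$. This is a norm with $R(e_1)=1$. Appending one vector to a chain proves (1), so $\kappa_R\le\kappa$.

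In a chain ending at $e_2$, the angles between successive lines sum to at least π/2. Since log cos is concave and decreasing, the product of their cosines is at most $\cos^N(\pi/2N)$. Thus $R(e_2)\le1/\Psi(\kappa)$.

**Realization by a whitened law.** Every centrally symmetric polygon is a sum of segments. Hence R can be approximated uniformly on the circle by a finite sum $\sum_i|x_i^\top z|$. Put mass $q/2$ at each point $\pm x_i/q$ and the remaining mass at zero. As $q\to0$, the risk $R_M$ converges uniformly on the circle to M times this sum.

Choose y so that adding $yy^\top$ makes the covariance a multiple of the identity. Move mass $s^2$ from zero to the points $\pm y/s$, equally. This adds $yy^\top$ to the covariance and changes $R_M$ on the circle by at most $Ms\|y\|_2$. Take s small and rescale the law. Both ratios are scale invariant and continuous under uniform convergence to a norm. □

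## B The upper bound

Assume $\kappa_j=1$ for all $j\in S$. By (2), each of these $R_j$ is constant on the unit sphere.

### B.1 Complex budgets

Let $F_v$ be the distribution function of $|v^\top X|$ and $Q_v$ its nonincreasing quantile function. For $\operatorname{Re}\zeta>0$, define

$$R_\zeta(v)=\zeta\int_0^1Q_v(q)(1-q)^{\zeta-1}dq,\qquad L_v(q)=\int_0^qQ_v.$$

For real $h>0$, we have $R_h(v)=\int_0^\infty(1-F_v^h)\,dt$, so this extends the risk and the definition of $C_h$. It also shows that $R_h$ is nondecreasing and $R_h/h$ is nonincreasing in h. Comparing $1-(1-q)^h$ with $\min(1,hq)$ gives

$$(1-e^{-1})\,hL_v(1/h)\le R_h(v)\le hL_v(1/h)\qquad(h\ge1).\tag{3}$$

**Lemma 3.** *Let f be holomorphic on $|\zeta-h|<h$, with $|f(\zeta)|\le B(h/\operatorname{Re}\zeta)^k$ for a positive integer k. If f vanishes at distinct points $\lambda_i\in(0,h]$, then*

$$|f(h)|\le2^kB\exp\Big(-\sum_i\lambda_i/h\Big).$$

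*Proof.* On the disc, $|\zeta|^2<2h\operatorname{Re}\zeta$, so $(\zeta/h)^{2k}f(\zeta)$ is bounded by $2^kB$. Jensen's formula gives $|f(h)|\le2^kB\prod_i(1-\lambda_i/h)$. □

For unit u and v and $h\ge m$, apply the lemma to $f(\zeta)=(R_\zeta(u)-R_\zeta(v))/\zeta$. It vanishes on S. For $x=\operatorname{Re}\zeta<2h$,

$$|f(\zeta)|\le\frac{R_x(u)+R_x(v)}{x}\le\frac{2(R_h(u)+R_h(v))}{x}.$$

Therefore

$$|R_h(u)-R_h(v)|\le4e^{-H/h}(R_h(u)+R_h(v)).$$

If $m\le h\le H/3$, then $4e^{-H/h}<1/5$, and so $C_h\le1+10e^{-H/h}<3/2$. This proves the explicit estimate in Theorem 1(a).

Since $C_m=1$, we have $C_h\le3/2$ at $h=\max(m,H/3)$. Monotonicity gives $C_M\le(M/h)C_h\le5T$ for $M\ge h$. This proves (a) for T below any absolute constant, and it shows that $C_H\le5$.

### B.2 Curvature beyond the horizon

Let T exceed a large absolute constant. We claim that all orthonormal u and v satisfy

$$R_M(v)\le O\big(\sqrt{T\log T}\big)\,R_M(u).\tag{4}$$

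Taking u to minimize $R_M$ on the sphere, the triangle inequality then bounds $C_M$ and completes the proof.

Rescale X so that $R_H(u)=1$, and set $s=3L_u(1/M)/L_v(1/M)$. By (3), $R_M(v)/R_M(u)\le5/s$. We may assume $s\le1$.

**A lower bound on the second difference.** On an atomless probability space, $L_z(q)$ is the maximum of $\mathbb E|z^\top X|\mathbf 1_D$ over events D of probability q. It is therefore a seminorm in z, and

$$W=L_{u+sv}+L_{u-sv}-2L_u$$

satisfies $0\le W\le2L_v$.

Fix $q\ge1/M$. Let D attain $L_u(q)$ and let E attain $L_v(1/M)$. Remove a subset of $D\setminus E$ from $D\cup E$ to obtain an event $D'\supset E$ of probability q. The removed set has probability at most $1/M$. With $U=u^\top X$ and $V=v^\top X$, we have

$$\mathbb E|U|\mathbf 1_{D'}\ge L_u(q)-L_u(1/M)$$

and

$$|U+sV|+|U-sV|\ge2|U|+2(s|V|-|U|)\mathbf 1_E.$$

Integrating over $D'$ gives

$$W(q)\ge2sL_v(1/M)-4L_u(1/M)=2L_u(1/M)\ge2/M.$$

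The last step uses (3) and $R_M(u)\ge R_H(u)=1$.

Put $\Delta(\zeta)=R_\zeta(u+sv)+R_\zeta(u-sv)-2R_\zeta(u)$. Then $\Delta(1)=W(1)$. For $\operatorname{Re}\zeta>1$, integration by parts gives

$$\Delta(\zeta)=\zeta(\zeta-1)\int_0^1W(q)(1-q)^{\zeta-2}dq.$$

Hence

$$\Delta(x)\ge\frac{2x}{M}\Big(1-\frac1M\Big)^{x-1}\ge\frac{2x}{eM}\qquad(1\le x\le M).\tag{5}$$

**An upper bound from the checked budgets.** For $j\in S$, we have $\Delta(j)=\gamma R_j(u)$, where $\gamma=2(\sqrt{1+s^2}-1)\le s^2$. Set $h=H/(6\log T)$. If $m\ge h$, then (5) at $x=m$ gives $s^2\ge1/(3eT\log T)$, which proves (4).

Suppose $m<h$, and consider

$$f(\zeta)=\frac{\Delta(\zeta+1)-\gamma R_{\zeta+1}(u)}{\zeta(\zeta+1)}=\int_0^1(W-\gamma L_u)(1-q)^{\zeta-1}dq.$$

Concavity in q, (3) and $C_H\le5$ give $L_u(q),L_v(q)\le10(H^{-1}+q)$. Thus $|W-\gamma L_u|\le20(H^{-1}+q)$, and $|f(\zeta)|\le40/(\operatorname{Re}\zeta)^2$ on $|\zeta-h|<h$.

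The function f vanishes at $j-1$ for $j\in S\setminus\{1\}$. Since $S\ne\{1\}$ in this case, these points sum to at least $H/3$. Lemma 3 gives $|f(h)|\le160h^{-2}T^{-2}$. Using $h\ge1$, $h+1\le H$ and (5),

$$\frac1{3eT\log T}\le\Delta(h+1)\le s^2+320\,T^{-2}.$$

For large T this proves (4). □

## C The counterexamples

Choose $\beta\in(0,1/4]$ with $(1-\beta)/(2+\beta)\ge1/2-\delta$. Fix the exponents

$$\tau=2+\beta,\qquad \nu=\tau/\beta,\qquad a=\frac2{1-\beta}\in(2,3),$$

and integers

$$N\ge4/\beta,\qquad r=2N+12,\qquad n\ge(\nu+2)(r+1).$$

Constants implicit in ≲ depend only on β and on orders of differentiation. A subscript A allows dependence on a parameter A introduced below. They never depend on S or M.

Write

$$u_\theta=(\cos\theta,\sin\theta),\qquad \ell(x)=1+|x_1|^{1/\beta}+|x_2|,\qquad \omega_k(\theta)=|\sin\theta|^{-(k-a)_+}.$$

Note that $\omega_j\omega_k\le\omega_{j+k}$. Whenever we bound k derivatives in θ by $\omega_k$, we also assert that they exist and are continuous: everywhere for $k\le2$, and off $\pi\mathbb Z$ for larger k.

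### C.1 A kernel that cancels the checked budgets

**Lemma 4.** *There is a smooth real function K, zero on $(-\infty,1]$, with*

$$|K^{(k)}(y)|\lesssim y^{-n}e^{-ny/H}\qquad(y\ge1,\ k\ge0),$$

*such that*

$$P(M)=1-\int K(y)e^{-My/H}dy$$

*vanishes on S and satisfies $P(M)\ge e^{-(6n+4)H/M}$ for $M\ge2m$.*

*Proof.* Hats denote Laplace transforms on $[0,\infty)$. Put

$$\lambda_j=\frac{j+n}{H},\qquad \rho=\sum_{j\in S}\lambda_j\in[1,n+1],\qquad \mathcal B(\xi)=\prod_{j\in S}\frac{\xi-\lambda_j}{\xi+\lambda_j}.$$

Both $|\mathcal B|$ and $1/|\mathcal B|$ are at most $e^{3/2}$ on $|\xi|\ge2\rho$. Partial fractions give $1/\mathcal B=1+\hat h$ for $\operatorname{Re}\xi>\rho$, where

$$h(y)=\frac1{2\pi i}\oint_{|z|=2\rho}\frac{e^{zy}}{\mathcal B(z)}\,dz.$$

Thus $|h|\lesssim1$ on $[0,2]$. Also $h\ge0$, because each factor $1+2\lambda_j/(\xi-\lambda_j)$ of $1/\mathcal B$ is the transform of a positive measure.

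Fix a smooth probability density φ supported in $[1,2]$, and let $\chi(y)=\int_y^\infty\phi$. Define

$$D=(1+\widehat{\chi h})(1-\hat\phi)^{2n},\qquad \mathcal K=1-\mathcal BD.$$

For $|\xi|>2\rho$,

$$1-\mathcal B(\xi)\big(1+\widehat{\chi h}(\xi)\big)=\frac{\mathcal B(\xi)}{2\pi i}\oint_{|z|=2\rho}\frac{\hat\phi(\xi-z)}{(\xi-z)\mathcal B(z)}\,dz.$$

Indeed, both sides equal $\mathcal B\,\widehat{(1-\chi)h}$ when $\operatorname{Re}\xi>2\rho$, and the identity continues analytically. Since φ is smooth, $\mathcal K$ and its derivatives are $\lesssim e^{-\operatorname{Re}\xi}|\xi|^{-k}$, for every k, on $\operatorname{Re}\xi\ge0$, $|\xi|\ge3\rho$.

On the imaginary axis, $|\mathcal B|=1$ and

$$\frac{\mathcal B'(\xi)}{\mathcal B(\xi)}=\sum_j\int_{-\lambda_j}^{\lambda_j}\frac{dx}{(\xi-x)^2}\qquad(\xi\ne0).$$

Consequently $|\mathcal B^{(l)}(is)|\lesssim|s|^{-2l}$ for $0<|s|\le3\rho$. The entire function D is uniformly bounded on $|\xi|\le4\rho$ and vanishes to order 2n at zero. By Leibniz's rule, $\mathcal K(is)$ and its first n derivatives are uniformly bounded on this interval.

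It follows that $K_1(y)=\frac1{2\pi}\int\mathcal K(is)e^{isy}ds$ is smooth and real, with $|y^nK_1^{(k)}(y)|\lesssim1$. Moving the contour to the right shows that it vanishes for $y\le1$ and has Laplace transform $\mathcal K$.

Set $K(y)=e^{-ny/H}K_1(y)$. Then

$$P(M)=D\Big(\frac{M+n}{H}\Big)\prod_{j\in S}\frac{M-j}{M+j+2n}.$$

The first factor is at least $(1-e^{-M/H})^{2n}\ge e^{-2nH/M}$. For $M\ge2m$, the product is at least

$$\exp\Big(-\sum_{j\in S}\frac{2j+2n}{M-j}\Big)\ge e^{-4(n+1)H/M}.\qquad\square$$

### C.2 A spherical base and a heavy component

**The base.** Let Z be a spherical planar Student vector with ν degrees of freedom, and let $F_Z$ be the distribution function of $|Z_1|$. Choose its scale so that $-\log F_Z(t)\le t^{-\nu}$ for all $t>0$. The base is $H^{-1/\nu}Z$. Denote its density by $f_*$, and write

$$F_*(t)=F_Z(H^{1/\nu}t)=e^{-y(t)/H}.$$

The function y decreases strictly from ∞ to 0. The explicit Student density and scaling give

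$$y(t)\le t^{-\nu},\qquad |y^{(l)}(t)|+H|F_*^{(l)}(t)|\lesssim t^{-\nu-l}\quad(l\ge1),\tag{6}$$

$$H(1-F_*(t))\asymp t^{-\nu}\quad(t\ge1),\qquad Hf_*(x)\gtrsim(1+\|x\|_2)^{-\nu-2}.\tag{7}$$

We also have

$$(1+y(t))^{-1}e^{-y(t)/H}\lesssim t\qquad(0<t\le1).\tag{8}$$

If $H^{1/\nu}t\ge1$, this follows from $y(t)\gtrsim t^{-\nu}$. Otherwise, it follows from $y(t)\gtrsim H$ and $F_*(t)\lesssim H^{1/\nu}t$.

**The heavy component.** Let G be a standard planar Gaussian vector. Let Λ be independent of G, with $\Pr(\Lambda>x)=x^{-\tau}$ for $x\ge1$. Put

$$Y=(\mu\Lambda^\beta G_1,\ \Lambda G_2),\qquad \mu^2=\mathbb E\Lambda^2/\mathbb E\Lambda^{2\beta}\ge1.$$

Its covariance is a multiple of the identity. Write $f_Y$ and $f_G$ for the densities, and set

$$g_\theta(t)=\Pr(|u_\theta^\top Y|>t)-\Pr(|G_1|>t).$$

**Lemma 5.** *The function $g_\theta$ takes values in $[0,1]$ and has a smooth odd extension in t. In the norm of $L^1[0,\infty)\cap C_b^r[0,\infty)$, it satisfies $\|\partial_\theta^kg_\theta\|\lesssim\omega_k$. Moreover, $f_Y\gtrsim\ell^{-3-2\beta}$, and for large t,*

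$$g_0(t)\lesssim t^{-\nu},\qquad g_{\pi/2}(t)\gtrsim t^{-\tau}.$$

*Proof.* Given Λ, the projection is Gaussian with variance

$$\sigma^2=\mu^2\Lambda^{2\beta}\cos^2\theta+\Lambda^2\sin^2\theta\ge1.$$

This proves the first assertion.

We have $\max(\Lambda^\beta,\Lambda|\sin\theta|)\le\sigma\le\mu\Lambda$. The first derivative of $\sigma^2$ in θ is $\lesssim\Lambda\sigma$, and the higher ones are $\lesssim\Lambda^2$. Thus $|\partial_\theta^k\log\sigma|\lesssim(\Lambda/\sigma)^k$ for $k\ge1$.

For fixed σ, the function $t\mapsto\Pr(\sigma|G_1|>t)$ and its derivatives in $\log\sigma$ have norm $\lesssim\sigma$. This settles $k=0$. For $k\ge1$, its kth derivative in θ has norm

$$\lesssim\sigma(\Lambda/\sigma)^k\le\Lambda\min\big(\Lambda^{1-\beta},|\sin\theta|^{-1}\big)^{k-1}.$$

Under the finite measure $\Lambda\,d\Pr$, the variable $\Lambda^{1-\beta}$ has Pareto index $(\tau-1)/(1-\beta)=a-1$. The expectation of the last display is therefore $\lesssim\omega_k$. Dominated convergence gives the stated differentiability and continuity.

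The event $\ell(x)\le\Lambda\le2\ell(x)$ has probability $\asymp\ell(x)^{-\tau}$. On it, the conditional density at x is $\asymp\ell(x)^{-1-\beta}$. This proves the density bound. The tail bounds hold because $\Lambda^\beta$ and Λ have Pareto indices ν and τ. □

### C.3 Recovering a planar correction

**Lemma 6.** *Let $V(\theta,t)$ be real, π-periodic in θ, odd in t, and zero for $|t|\ge2A$. Suppose that*

$$|\partial_\theta^k\partial_t^lV|\le\omega_k\quad(k+l\le r),\qquad \int_0^\infty t^{2i-1}V\,dt=0\quad(1\le i\le N).$$

*Then there is a continuous even function f on $\mathbb R^2$, with zero integral and zero second moments, such that*

$$|f|\lesssim_A\ell^{-1-a},\qquad \int_{|u_\theta^\top x|\le t}f(x)\,dx=V(\theta,t)\quad(t\ge0).$$

*Proof.* Define an even function on the plane by

$$U(su_\theta)=\int_0^\infty\cos(st)\,\partial_tV\,dt=s\int_0^\infty\sin(st)\,V\,dt.$$

Use the moment conditions for small s and integration by parts for large s. For $k+l\le N+4$, they give

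$$|\partial_\theta^k(s\partial_s)^lU|\lesssim_A\omega_k\min(s^{N+5},s^{-3}).$$

At $\xi=su_\theta$, the Cartesian derivatives are

$$\partial_1=\cos\theta\,\partial_s-s^{-1}\sin\theta\,\partial_\theta,\qquad \partial_2=\sin\theta\,\partial_s+s^{-1}\cos\theta\,\partial_\theta.$$

Since $|\sin\theta|^j\omega_{k+j}\le\omega_k$, applying $\partial_1$ does not worsen the angular singularity. Hence, for $i\le N$ and $k\le4$,

$$|\partial_1^i\partial_2^kU(\xi)|\lesssim_A|\xi_2|^{-(k-a)_+}(1+\|\xi\|_2)^{-3}.\tag{9}$$

Let f be the inverse Fourier transform of U. The case $k=0$ gives $|x_1^if(x)|\lesssim_A1$.

For $|x_2|\ge1$, integrate by parts three times in $\xi_2$ and then i times in $\xi_1$. No term arises on $\xi_2=0$, because U is $C^2$ and the bound (9) is integrable for $k=3$. Up to a constant, $x_1^ix_2^3f(x)$ is therefore the Fourier integral of $\partial_1^i\partial_2^3U$.

By (9), the strip $|\xi_2|\le1/|x_2|$ contributes $\lesssim_A|x_2|^{2-a}$. Outside the strip, integrate by parts once more in $\xi_2$. The boundary terms and the remaining integral obey the same bound. Thus

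$$|f(x)|\lesssim_A(1+|x_1|)^{-N}(1+|x_2|)^{-1-a}\lesssim\ell(x)^{-1-a}.$$

In particular, $(1+\|x\|_2^2)f$ is integrable. Its projection on $u_\theta$ has Fourier transform $U(su_\theta)$, and so has density $\frac12\partial_tV$. This gives the strip identity and the zero integral. The second moment along $u_\theta$ is $-2\int_0^\infty tV\,dt=0$. □

Since $1+a>3+2\beta$, the correction in Lemma 6 decays faster than the density in Lemma 5. This is why the heavy component widens at rate $\Lambda^\beta$.

### C.4 Assembling the law

Fix $t_0\ge2$ such that $g_{\pi/2}>g_0$ on $[t_0,\infty)$. Fix a smooth cutoff $0\le\eta\le1$ that is zero on $[0,t_0]$ and one on $[t_0+1,\infty)$.

For $A\ge t_0+1$, choose $b_1,\dots,b_N\in C_c^\infty(A,2A)$ with

$$\int2kt^{2k-1}b_i(t)\,dt=\mathbf 1_{i=k}\quad(1\le k\le N),\qquad \|b_i\|_1+\|b_i\|_\infty\lesssim A^{-1}.$$

To obtain them, take such a dual family $b_i^0$ on $(1,2)$ and put $b_i(t)=A^{-2i}b_i^0(t/A)$.

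We choose a constant $c_1$ first, then any sufficiently large A, and finally $\varepsilon>0$ small in terms of A. None of these choices depends on S.

**Step 1: prescribed projections.** For $\alpha\in\mathbb R^N$ with $\|\alpha\|\le c_1\varepsilon$, put

$$w=\varepsilon\eta g_\theta+\sum_i\alpha_ib_i,\qquad \tilde y=-H\log(F_*-w/H).$$

By (6) and (7), for small ε we have $1-1/(2H)\le F_*-w/H<1$ on $[2,\infty)$. Both y and $\tilde y$ therefore lie in $[0,1]$ there. Define

$$d(t)=-\int_2^\infty\int_{y(s)}^{\tilde y(s)}K(y(t)-x)\,dx\,ds.\tag{10}$$

This vanishes for $t\ge1$, where $y(t)\le1$.

For $0\le x\le1$, $0<t\le1$ and $l\le r$, Lemma 4 with (6) and (8) gives

$$|\partial_x^j\partial_t^lK(y(t)-x)|\lesssim t^{\,n-l(\nu+1)}\le t^{\nu+r+2}.$$

The inner integral in (10) is a smooth function of the scalar $w(s)$ that vanishes at $w(s)=0$. The derivatives of $\tilde y$ in that scalar are uniformly bounded. Apply the chain rule, bounding one derivative of w in $L^1$ and the others in $L^\infty$. Lemma 5 yields, for $j+k+l\le r$,

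$$|\partial_\theta^k\partial_\alpha^j\partial_t^ld|\lesssim\omega_k\,t^{\nu+r+2}\times\begin{cases}\varepsilon+\|\alpha\|/A,&j=0,\\ A^{-1},&j\ge1.\end{cases}\tag{11}$$

For small ε, the map $\mathrm{id}+d$ is thus an increasing bijection of $[0,\infty)$ that fixes $[1,\infty)$ pointwise. Set

$$F_\theta=F_*\circ(\mathrm{id}+d)^{-1}-w/H,\qquad V=H(F_\theta-F_*)+\varepsilon g_\theta.$$

Equivalently,

$$V=H\big[F_*\circ(\mathrm{id}+d)^{-1}-F_*\big]+\varepsilon(1-\eta)g_\theta-\sum_i\alpha_ib_i,\tag{12}$$

which vanishes for $t\ge2A$.

**Step 2: moment conditions.** After integration by parts, the moment conditions of Lemma 6 read $\alpha=\mathcal G(\theta,\alpha)$, where

$$\mathcal G_i=\varepsilon\int_0^\infty2it^{2i-1}(1-\eta)g_\theta\,dt-H\int_0^1\big[(t+d)^{2i}-t^{2i}\big]F_*'(t)\,dt.$$

By (6) and (11), $\|\mathcal G(\theta,0)\|\lesssim\varepsilon$ and $\|\partial_\alpha\mathcal G\|\lesssim A^{-1}$. Choose $c_1$ so that the first quantity is at most $c_1\varepsilon/3$. Then take A large enough that the second is at most 1/2.

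The contraction theorem gives a unique solution $\alpha(\theta)$, with $\|\alpha(\theta)\|\le2c_1\varepsilon/3$. It is π-periodic. By the implicit function theorem, it is $C^2$ everywhere and $C^r$ off $\pi\mathbb Z$.

Differentiating k times expresses $(I-\partial_\alpha\mathcal G)\alpha^{(k)}$ as $\partial_\theta^k\mathcal G$ plus terms

$$\partial_\theta^{k_0}\partial_\alpha^j\mathcal G\,[\alpha^{(k_1)},\dots,\alpha^{(k_j)}],$$

where $j\ge1$, $k_0+\dots+k_j=k$ and $1\le k_1,\dots,k_j<k$. Induction with (11) and $\omega_j\omega_k\le\omega_{j+k}$ gives $\|\alpha^{(k)}\|\lesssim\varepsilon\omega_k$. From now on, $\alpha=\alpha(\theta)$.

**Step 3: regularity.** The chain rule now gives

$$|\partial_\theta^k\partial_t^ld|\lesssim\varepsilon\omega_k\,t^{\nu+r+2}\qquad(k+l\le r).$$

Write $(\mathrm{id}+d)^{-1}=\mathrm{id}+\bar d$. Implicit differentiation of $\bar d(t)=-d(t+\bar d(t))$ gives the same bounds for $\bar d$, because $1+\partial_td\ge1/2$ and $t+\bar d\asymp t$.

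The first term of (12) equals

$$\bar d\int_0^1HF_*'(t+s\bar d)\,ds.$$

By (6), its derivatives of total order at most r, with k of them in θ, are $\lesssim\varepsilon\omega_kt$. Hence this term has a $C^r$ odd extension in t. The other two terms are controlled by Lemma 5 and Step 2. Altogether,

$$|\partial_\theta^k\partial_t^lV|\lesssim_A\varepsilon\omega_k\qquad(k+l\le r).$$

**Step 4: positivity.** Lemma 6 supplies f with $|f|\lesssim_A\varepsilon\ell^{-1-a}$. Define

$$f_X=f_*+H^{-1}(\varepsilon f_Y-\varepsilon f_G+f).$$

Because $1+a>3+2\beta$, the bracket is nonnegative outside a compact set that is independent of ε and S. On that set, the bracket has absolute value $\lesssim_A\varepsilon$, while $Hf_*\gtrsim_A1$ by (7). For small ε, therefore, $f_X\ge0$ everywhere.

The function $f_X$ is even and continuous and has integral one. Its covariance is a multiple of the identity, so a rescaling whitens it without changing any risk ratio. Before that rescaling, the distribution function of $|u_\theta^\top X|$ is

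$$F_*+H^{-1}(V-\varepsilon g_\theta)=F_\theta.$$

### C.5 The risk at every budget

Let $R_M^*$ be the risk of the base in any unit direction. Change variables by $\mathrm{id}+d$ and integrate by parts to obtain

$$\int_0^1(F_*^M-F_\theta^M)\,dt=\int_0^1d(t)\,(F_*^M)'(t)\,dt.$$

Now insert (10) and use $F_*^M=e^{-Ty}$. Since $y(1)\le1$, for $x\ge0$ we have

$$\int_{y(1)}^\infty K(y-x)\,Te^{-Ty}dy=(1-P(M))\,Te^{-Tx}.$$

Integrating over x and s gives

$$\int_0^1(F_*^M-F_\theta^M)\,dt=-(1-P(M))\int_2^\infty(F_*^M-F_\theta^M)\,dt.$$

The two distribution functions agree on $[1,2]$. We conclude that

$$R_M(u_\theta)-R_M^*=P(M)\int_2^\infty(F_*^M-F_\theta^M)\,dt.\tag{13}$$

For $M\in S$ the right side is zero. Hence $\kappa_j=1$ at every checked budget.

**Budgets far beyond the horizon.** Fix one admissible A and its ε. By Lemma 5 and (7), all t above a constant satisfy

$$1-F_0(t)\lesssim t^{-\nu}/H,\qquad 1-F_{\pi/2}(t)\gtrsim t^{-\tau}/H.$$

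The bound $1-F_0^M\le\min(1,M(1-F_0))$ gives $R_M(e_1)\lesssim(1+T)^{1/\nu}$. For large T, taking $t=T^{1/\tau}$ gives

$$R_M(e_2)\ge t\,\big(1-F_{\pi/2}(t)^M\big)\gtrsim T^{1/\tau}.$$

By (2),

$$\kappa_M\ge C_M/2\gtrsim T^{(1-\beta)/(2+\beta)}\ge T^{1/2-\delta}.$$

Choose $T_0$, depending only on δ, so that this estimate holds and forces $\kappa_M\ge2$ for $T\ge T_0$. This single law proves Theorem 1(b) in that range.

**The remaining budgets.** Let $T\le T_0$ and $M\ge2m$. We use the construction again, with a larger A. On $[2,\infty)$, both $F_0$ and $F_{\pi/2}$ lie in $[e^{-1/H},1]$. The mean value theorem gives

$$F_0^M-F_{\pi/2}^M=T\,(w_{\pi/2}-w_0)\,\vartheta,\qquad e^{-T_0}\le\vartheta(t)\le1,$$

where $w_\theta$ denotes w at angle θ. Consequently,

$$\int_2^\infty(F_0^M-F_{\pi/2}^M)\,dt\ge T\varepsilon\Big(e^{-T_0}\int\eta\,(g_{\pi/2}-g_0)\,dt-O(A^{-1})\Big).$$

The integral on the right is a positive constant independent of A. Choose A, depending only on δ, so that the bracket is positive, and then fix ε.

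As before, $R_M(e_1)\lesssim1$. Identity (13), Lemma 4 and $T\ge e^{-1/T}$ now give

$$C_M-1\gtrsim TP(M)\ge e^{-(6n+5)/T}.$$

The second inequality in (2) implies $\kappa_M-1\gtrsim\min\{1,(C_M-1)^2\}$. Therefore $\kappa_M-1\gtrsim e^{-(12n+10)/T}$. Since $T\le T_0$, this completes the proof of Theorem 1(b). □
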